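# A short proof that density estimation is impossible under the general i.i.d. assumption

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nouretdinov, Vovk, Vyugin and Gammerman showed that the i.i.d. assumption alone does not allow non-trivial estimation of the probability of a label when all observed patterns are different. We give a short proof of their theorem directly from the definition of the universal test. Their representation of the data source as a mixture of noiseless sources turns out to be unnecessary: it is enough to move probability between the two labels of one pattern and to use the convexity of $a\mapsto a^k$. The same proof allows training patterns to repeat, provided their labels agree.

## 1 Introduction

Suppose we observe a training set

$$\Pi=((x_1,y_1),\dots,(x_l,y_l)) \tag{1}$$

of patterns $x_i\in\mathbf X$ with labels $y_i\in\{0,1\}$, and then a test pattern $x_{l+1}$ whose label is hidden. All we know is that the $l+1$ labelled instances were drawn independently from one distribution $P$. *Density estimation* is the task of estimating $P(1\mid x_{l+1})$, the conditional probability that the hidden label is 1.

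The main result of Nouretdinov, Vovk, Vyugin and Gammerman ([9], Theorem 7) concerns *diverse* data sets, those in which $x_1,\dots,x_{l+1}$ are all different. For such data, some distribution with $P(1\mid x_{l+1})\in\{0,1\}$ passes the universal test of randomness as well as any i.i.d. source does, to within a constant factor. The data therefore cannot certify that the label is noisy.

The goal of this paper is to simplify the proof. The argument of [9] draws a random labelling of the whole of $\mathbf X$ and verifies that the resulting mixture agrees with the original source on diverse sequences. It then passes between randomness levels for restricted and unrestricted measures. We use two observations instead:

- Suppose no sequence in an event contains both $(x,0)$ and $(x,1)$. Then one of these two instances can be given all the mass of the other without making the event less probable.
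- A test that is valid for i.i.d. sources becomes valid for every source once a total variation distance is added to it.

Both devices are borrowed. The first is the weight-shifting argument that Motzkin and Straus [8] used for graphs and Frankl and Rödl [5] for hypergraphs. The second rests on the classical bound for a p-value computed under a misspecified distribution (see, e.g., [3]). It takes the place of general methods, such as trimming [4], for making a test valid under all measures. We have not seen either device applied to this theorem, and we prove what we need of each.

**Remark 1** *There are several later impossibility results for confidence intervals: see Vovk, Gammerman and Shafer ([10], Proposition 5.1), Barber ([2], Theorem 1), and also [6] and [1] (Theorem 11.5). Barber's argument builds a mixture by resampling from a large auxiliary sample and then takes a limit. The results cited from [1, 2, 6] concern average coverage or width under non-atomic distributions, whereas the theorem of [9] concerns each individual data set over a finite $\mathbf X$.*

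## 2 Mathematical background

We work in the setting of [9]. The pattern space $\mathbf X$ is a finite subset of a fixed constructive countable set $\mathbf W$. Every algorithm receives $\mathbf X$ as an input, and no constant below depends on it. Put $\mathbf Z:=\mathbf X\times\{0,1\}$, and write $\mathcal P(A)$ for the set of probability distributions on $A$.

A *statistical test* $t$ assigns a number $t_Q(\omega)\in[0,1]$ to each $n$, $Q\in\mathcal P(\mathbf Z^n)$ and $\omega\in\mathbf Z^n$, in such a way that

$$Q\{\omega: t_Q(\omega)\le\gamma\}\le\gamma\qquad\text{for all }\gamma\in[0,1]. \tag{2}$$

It is *semicomputable from above* if it is the limit of a non-increasing computable sequence of functions.

The *randomness level* $d$ is a fixed universal test. This means that $d$ is a test semicomputable from above, and that for every test $t$ semicomputable from above there is a constant $C>0$ with $d\le Ct$. (In [9], $d$ is a universal conditional test evaluated at the null condition. It has these properties because a test is a conditional test that ignores its condition.)

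For any test $t$ and $P\in\mathcal P(\mathbf Z)$ we abbreviate $t_{P^n}$ to $t_P$, and we set

$$t_P(\Pi,x_{l+1}):=\max_{y\in\{0,1\}}t_P(\Pi,(x_{l+1},y)),\qquad d_{\rm iid}(\Pi,x_{l+1}):=\sup_{P\in\mathcal P(\mathbf Z)}d_P(\Pi,x_{l+1}).$$

By the union bound, $\min(1,|\mathbf Z|^nQ\{\omega\})$ is a test. It is computable, so

$$d_Q(\omega)>0\Longrightarrow Q\{\omega\}>0. \tag{3}$$

We need (3) only to know that a conditional probability is defined.

## 3 Density estimation

Call a sequence of labelled instances *consistent* if no pattern occurs in it with both labels. A sequence without repeated patterns is consistent, so the following statement contains Theorem 7 of [9].

**Theorem 2** *There is a constant $c>0$ such that, for every consistent training set $\Pi$ and every test pattern $x_{l+1}$ not occurring in $\Pi$, some $R\in\mathcal P(\mathbf Z)$ satisfies*

$$d_R(\Pi,x_{l+1})\ge d_{\rm iid}(\Pi,x_{l+1})/c\qquad\text{and}\qquad R(1\mid x_{l+1})\in\{0,1\}.$$

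For $P\in\mathcal P(\mathbf Z)$ and $f:\mathbf X\to\{0,1\}$, let $P_f$ be the distribution of $(X,f(X))$ when $(X,Y)$ has distribution $P$.

**Lemma 3** *If all sequences in $E\subseteq\mathbf Z^n$ are consistent, then $P^n(E)\le\max_f P_f^n(E)$ for every $P\in\mathcal P(\mathbf Z)$.*

**Proof** Fix a pattern $x$. Vary $a:=P\{(x,0)\}$ and $b:=P\{(x,1)\}$, keeping $a+b$ and all other masses fixed. The probability of a consistent sequence is a non-negative constant times $a^k$ or $b^k$, for some integer $k\ge0$. Hence $P^n(E)$ is convex on this segment and is largest at an end-point, where $a=0$ or $b=0$. Move $P$ to that end-point. Doing this for each pattern in turn transforms $P$ into some $P_f$. ∎

**Proof of Theorem 2** Given $Q\in\mathcal P(\mathbf Z^n)$, let $P$ be the distribution of the first instance under $Q$, and let $\Delta:=\max_{A\subseteq\mathbf Z^n}|Q(A)-P^n(A)|$. Define

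$$T_Q(\omega):=\begin{cases}\min\bigl(1,\ \Delta+\max_f d_{P_f}(\omega)\bigr)&\text{if $\omega$ is consistent,}\\ 1&\text{otherwise.}\end{cases} \tag{4}$$

Since $\Delta$ and the finitely many $P_f^n$ are computable from $Q$, the function $T$ inherits semicomputability from above from $d$.

To check (2), let $\gamma<1$ and suppose $E:=\{\omega:T_Q(\omega)\le\gamma\}$ is non-empty. Every $\omega\in E$ is consistent and satisfies $0\le d_{P_f}(\omega)\le\gamma-\Delta$ for all $f$. By Lemma 3 and by (2) for $d$,

$$Q(E)\le\Delta+P^n(E)\le\Delta+\max_fP_f^n(E)\le\Delta+(\gamma-\Delta)=\gamma.$$

So $T$ is a test, and $d\le CT$ for some constant $C$. When $Q=P^n$ we have $\Delta=0$, which gives

$$d_P(\omega)\le C\max_f d_{P_f}(\omega)\qquad\text{for all $P$ and all consistent $\omega$.} \tag{5}$$

Now put $D:=d_{\rm iid}(\Pi,x_{l+1})$ and $c:=2C$. If $D=0$, take for $R$ the point mass at $(x_{l+1},0)$. Otherwise choose $P$ and $y$ such that $\omega:=(\Pi,(x_{l+1},y))$ has $d_P(\omega)>D/2$. This $\omega$ is consistent, so by (5) some $R=P_f$ satisfies

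$$d_R(\Pi,x_{l+1})\ge d_R(\omega)>D/c.$$

By (3), $R$ gives $x_{l+1}$ positive probability, and so $R(1\mid x_{l+1})=f(x_{l+1})\in\{0,1\}$. ∎

**Remark 4** *The maximum over $f$ in (4) comes from equation (11) of [9]. The rest of the apparatus of that proof is no longer needed:*

- *The prior on labellings and the mixture identity (Lemma 12 of [9]) are replaced by Lemma 3. Averaging over random labellings would also give this inequality. However, one labelling for each event suffices, and convexity supplies it without any calculation.*
- *The restricted measures, their randomness levels and the comparison of levels (Lemma 11 of [9]) disappear.*
- *The extension of the test to all $Q$, whose proof is omitted in [9], is carried out by the single term $\Delta$. We do not need Levin's theorem on families of measures either.*

## 4 Open problems

The first open problem of [9] asks for an impossibility result when training patterns may repeat but the test pattern is new. Theorem 2 provides one when the repeated patterns have agreeing labels. Disagreeing labels can be informative: in the framework of confidence intervals, Lee and Barber [7] use repeated training patterns to obtain narrow intervals even when the test pattern is typically new. This suggests the following question.

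⋄ How must the factor $c$ in Theorem 2 grow with the number of training patterns that occur with both labels?

## 5 Conclusion

The impossibility theorem of [9] follows from one convexity inequality and one explicit test. The only property of diverse data that the proof uses is that no pattern can receive both labels. The appendices, which are not needed for Theorem 2, record two further consequences of the argument.

## References

[1] Anastasios N. Angelopoulos, Rina Foygel Barber, and Stephen Bates. *Theoretical Foundations of Conformal Prediction.* arXiv:2411.11824, 2024.

[2] Rina Foygel Barber. Is distribution-free inference possible for binary regression? *Electronic Journal of Statistics*, 14:3487–3524, 2020.

[3] Rina Foygel Barber and Ryan J. Tibshirani. Unifying different theories of conformal prediction. arXiv:2504.02292, 2025.

[4] Laurent Bienvenu, Peter Gács, Mathieu Hoyrup, Cristóbal Rojas, and Alexander Shen. Algorithmic tests and randomness with respect to a class of measures. arXiv:1103.1529, 2011.

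[5] Peter Frankl and Vojtěch Rödl. Hypergraphs do not jump. *Combinatorica*, 4:149–159, 1984.

[6] Chirag Gupta, Aleksandr Podkopaev, and Aaditya Ramdas. Distribution-free binary classification: prediction sets, confidence intervals and calibration. In *Advances in Neural Information Processing Systems 33*, 2020.

[7] Yonghoon Lee and Rina Foygel Barber. Distribution-free inference for regression: discrete, continuous, and in between. arXiv:2105.14075, 2021.

[8] Theodore S. Motzkin and Ernst G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 17:533–540, 1965.

[9] Ilia Nouretdinov, Volodya Vovk, Michael Vyugin, and Alex Gammerman. Pattern recognition and density estimation under the general i.i.d. assumption. Technical Report CLRC-TR-01-06, Royal Holloway, University of London, 2001.

[10] Vladimir Vovk, Alex Gammerman, and Glenn Shafer. *Algorithmic Learning in a Random World.* Springer, New York, 2005.

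## Appendix A. Specific form of Theorem 2

Theorem 13 and Corollary 15 of [9] restate the main result for arbitrary tests, with no unspecified constant. They are contained in the next two statements. In both, $\Pi$ is any consistent training set and $x_{l+1}$ is any pattern not occurring in it.

**Theorem 5** *For every statistical test $t$ there is a statistical test $T$ such that, for all such $\Pi$ and $x_{l+1}$ and all $P\in\mathcal P(\mathbf Z)$,*

$$T_P(\Pi,x_{l+1})\le\max_f t_{P_f}(\Pi,x_{l+1}).$$

*Moreover, $T_Q(\omega)=0$ whenever $Q\{\omega\}=0$.*

**Proof** Use (4) with $t$ in place of $d$. The verification of (2) used only that $d$ is a test, and the inequality holds because $\Delta=0$ for $Q=P^{l+1}$. Finally, reset $T_Q(\omega)$ to 0 wherever $Q\{\omega\}=0$. This preserves both (2) and the inequality. ∎

**Corollary 6** *Let $t$ and $T$ be as in Theorem 5, and let $\delta\ge0$. If $T_P(\Pi,x_{l+1})>\delta$ for some $P$, then $t_R(\Pi,x_{l+1})>\delta$ for some $R$ with $R(1\mid x_{l+1})\in\{0,1\}$.*

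**Proof** Take $R:=P_f$ for a maximizing $f$. Since $T_P(\Pi,x_{l+1})>0$, the pattern $x_{l+1}$ has positive probability under $P$, and hence under $R$. So $R(1\mid x_{l+1})=f(x_{l+1})$. ∎

Thus whenever $t$ excludes both values 0 and 1 at level $\delta$, the test $T$ rejects every i.i.d. source at that level.

## Appendix B. Other pairwise conditions

The shift in Lemma 3 works for any two instances that never occur together, whether or not they share a pattern. Fix a decidable, symmetric and irreflexive relation of *conflict* on $\mathbf W\times\{0,1\}$. For example, two instances might conflict when their labels differ and their patterns are within a fixed Hamming distance.

**Theorem 7** *There is a constant $c>0$ with the following property. If no two elements of $\omega\in\mathbf Z^n$ conflict, then for every $P\in\mathcal P(\mathbf Z)$ there is $R\in\mathcal P(\mathbf Z)$ such that no two elements of its support conflict and $d_R(\omega)\ge d_P(\omega)/c$.*

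**Proof** For $g:\mathbf Z\to\mathbf Z$, let $P_g$ be the image of $P$ under $g$. Call $g$ *admissible* if its range contains no conflicting pair. Let $E\subseteq\mathbf Z^n$ consist of sequences without conflicts, and start with $g$ the identity.

While the range of $g$ contains a conflicting pair $u,v$, convexity as in Lemma 3 lets us redirect the value $u$ to $v$, or $v$ to $u$, without decreasing $P_g^n(E)$. Each step shrinks the range, so $P^n(E)\le P_g^n(E)$ for some admissible $g$.

The proof of (5) now applies unchanged, with admissible $g$ in place of $f$ and "without conflicts" in place of "consistent". ∎
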